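# A SHORT PROOF OF STONE'S CONDITIONS FOR OPTIMAL SEARCH PLANS FOR MOVING TARGETS

Claude

*Autonomous unpublished manuscript*

A target moves according to a jointly measurable stochastic process, in discrete or continuous time, either on a countable set or, with a density at each time, in Euclidean space. Infinitely divisible search effort is available at rate $m(t)>0$, and the detection function has a bounded nonnegative derivative. For concave detection functions, Stone (1979) characterized the plans that maximize the probability of detection by time $T$. We give a short, self-contained proof which treats all four combinations of time and space at once.

The multiplier is written down as the plan's own average marginal return, and necessity follows by comparing the plan with one explicit competitor. No Lagrange multiplier theorem or measurable selection is used. In all four cases, concavity is needed only for sufficiency.

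## 1. Introduction

In this paper we give an elementary proof of theorem 1′ of Stone (1979). For a concave detection function, that theorem says that a plan is optimal exactly when, at almost every time, it puts effort only where the marginal return is greatest. It contains the conditions of Hellman (1972) for diffusions, of Saretsalo (1973) for Markov processes, and of S. S. Brown (1980) for discrete time and space.

The difficulty lies in necessity, where a multiplier $\lambda(t)$ must be produced. In discrete time Stone obtains it from the convex multiplier theorem of Luenberger (1969), which rests on separation of convex sets. In continuous time he refers to the proof of theorem 5.2 of Stone (1977), which needs a measurable selection from a function space. For discrete space that proof also calls on a multiplier result from Stone (1975) which requires concavity.

Stromquist and Stone (1981) extended the conditions to functionals whose Gateaux differential has a kernel, and Stone, Royset and Washburn (2016) give the modern account of the subject. As we recall it, the necessity proof in these works is an exchange argument; their full texts were not available for comparison. Such an argument compares an essential supremum and an essential infimum of the marginal return at each time. If the conditions fail, one must find a set that gives up effort, a set that receives it, and matching amounts to transfer, all measurably in $t$.

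Our proof of the theorem needs none of these constructions. We define $\lambda(t)$ at the outset as the average marginal return on the effort used at time $t$. Effort removed by scaling down the whole allocation at that time then costs exactly $\lambda(t)$ per unit. Hence an optimal plan can leave no place with a return above the average. Since the return never exceeds its average, it equals the average wherever there is effort. The only measurability involved is that of an integral depending on a parameter.

Adding weight to the better-than-average choices and rescaling is a device from game theory; see G. W. Brown and von Neumann (1950), Nash (1951), and, for a continuum of strategies, Hofbauer, Oechssler and Riedel (2009). Similar mixtures appear in optimal experimental design (Whittle (1973)). Our contribution is the observation that this device, applied at all times simultaneously, replaces each of Stone's necessity arguments. It also removes concavity from the necessity statement in discrete space, where Stone retained it. The computation of the differential follows Stone (1979), and sufficiency is the usual concavity argument, which he credits to D. H. Wagner.

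In §2 we state the problem. In continuous time we read Stone's measurability hypothesis as joint measurability of the process. In §3 we prove the theorem, and then show by example that it is false if the paths are only measurable one at a time. §4 recovers Stone's result for exponential detection functions.

## 2. Problem statement

The search space $Y$ is Euclidean $n$-space with Lebesgue measure, or a countable set with counting measure. The time set $I$ is the interval $[0,T]$ with Lebesgue measure, or $\{0,1,\ldots,T\}$ with counting measure. We write $dy$ and $dt$ for these measures, so that in the discrete cases integrals are sums and "almost every" means "every."

The target's position at time $t$ is a random variable $X_t$ with density $p_t$ on $Y$. The map $(\omega,t)\mapsto X_t(\omega)$ is assumed measurable. This is automatic in discrete time, and in continuous time it holds, for example, when the paths are right continuous.

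Let $m:I\to(0,\infty)$. The class $\Psi(m)$ of search plans consists of the Borel functions $\psi:Y\times I\to[0,\infty)$ such that

$$\int_Y\psi(y,t)\,dy=m(t)\quad\text{for }t\in I,\qquad \|\psi\|\equiv\int_I\operatorname*{ess\,sup}_{y\in Y}\psi(y,t)\,dt<\infty .$$

This class is convex. The effort accumulated along the target's path is

$$Z[\psi]=\int_I\psi(X_t,t)\,dt .$$

By Tonelli's theorem $E\,Z[\psi]\le\|\psi\|<\infty$.

The detection function $b:[0,\infty)\to[0,1]$ is assumed throughout to have a derivative (one-sided at $0$) satisfying $0\le b'\le\kappa$ for some finite $\kappa$. The probability of detection by time $T$ is

$$P_T[\psi]=E\,b(Z[\psi]).$$

A plan which maximizes $P_T$ over $\Psi(m)$ is *$T$-optimal within* $\Psi(m)$.

## 3. Necessary and sufficient conditions

Fix $\psi^*\in\Psi(m)$ and put $Z^*=Z[\psi^*]$. With $E_{yt}$ denoting expectation given $X_t=y$, the marginal return is

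$$D(y,t)=E_{yt}\big[b'(Z^*)\big]\,p_t(y),\tag{3.1}$$

taken to be $0$ where $p_t(y)=0$. This is Stone's $D_T(\psi^*,y,t)$. As in his theorem, we take $D$ to be well defined, meaning that it is a finite nonnegative Borel function on $Y\times I$ which is a version of (3.1) for a.e. $t$. We note after the proof that such a function always exists.

*Gateaux differential of $P_T$.* Let $\psi\in\Psi(m)$. Tonelli's theorem and conditioning on $X_t$ give

$$E\big[b'(Z^*)Z[\psi]\big]=\int_I E\big[b'(Z^*)\psi(X_t,t)\big]\,dt=\int_I\int_Y D\psi\,dy\,dt,\tag{3.2}$$

and this quantity is at most $\kappa\|\psi\|<\infty$. The difference quotients of $b$ along the segment from $Z^*$ to $Z[\psi]$ are dominated by the integrable variable $\kappa|Z[\psi]-Z^*|$. Thus, by dominated convergence and (3.2),

$$\lim_{\epsilon\downarrow0}\frac{P_T[\psi^*+\epsilon(\psi-\psi^*)]-P_T[\psi^*]}{\epsilon}
=E\big[b'(Z^*)(Z[\psi]-Z^*)\big]
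=\int_I\int_Y D\,(\psi-\psi^*)\,dy\,dt.\tag{3.3}$$

**THEOREM 1.** *Under the assumptions of §2, if $\psi^*$ is $T$-optimal within $\Psi(m)$, then there exists $\lambda:I\to[0,\infty)$ such that, for a.e. $(y,t)\in Y\times I$,*

$$\begin{aligned}D(y,t)&=\lambda(t)\quad\text{if }\psi^*(y,t)>0,\\ D(y,t)&\le\lambda(t)\quad\text{if }\psi^*(y,t)=0.\end{aligned}\tag{3.4}$$

*Conversely, if $b$ is concave and such a $\lambda$ exists, then $\psi^*$ is $T$-optimal within $\Psi(m)$.*

*Proof of sufficiency.* Let $\psi\in\Psi(m)$. By (3.4), $D\,(\psi-\psi^*)\le\lambda\,(\psi-\psi^*)$ a.e. For each $t$ the right side has integral zero over $Y$, since both plans use effort $m(t)$. A concave function lies below its tangents, so (3.3) gives

$$P_T[\psi]-P_T[\psi^*]\le E\big[b'(Z^*)(Z[\psi]-Z^*)\big]=\int_I\int_Y D\,(\psi-\psi^*)\,dy\,dt\le0 .$$

*Proof of necessity.* Define

$$\lambda(t)=\frac1{m(t)}\int_Y D(y,t)\,\psi^*(y,t)\,dy.\tag{3.5}$$

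By (3.2) this is finite for a.e. $t$; put $\lambda(t)=0$ at the remaining times. Both $m(t)=\int_Y\psi^*\,dy$ and $\lambda(t)$ are Borel in $t$ by Tonelli's theorem.

Let $w(y)=e^{-\pi|y|^2}$ if $Y$ is Euclidean, and let $w(y_j)=2^{-j}$ if $Y=\{y_1,y_2,\ldots\}$. In either case $0<w\le1$ and $\int_Yw\,dy\le1$. Let $A=\{(y,t):D(y,t)>\lambda(t)\}$, and set

$$u(y,t)=\min\{1,m(t)\}\,w(y)\,\mathbf 1_A(y,t),\qquad a(t)=\frac1{m(t)}\int_Yu(y,t)\,dy,$$

$$\psi=(1-a)\psi^*+u .$$

Since $0\le a\le1$ and $0\le u\le1$, we have $0\le\psi\le\psi^*+1$. Also $\int_Y\psi\,dy=(1-a)m+am=m$. Hence $\psi\in\Psi(m)$.

Because $\psi^*$ is optimal and $\Psi(m)$ is convex, the limit in (3.3) is nonpositive. Substituting $\psi-\psi^*=u-a\psi^*$ and using (3.5), we obtain

$$0\ge\int_I\Big[\int_YDu\,dy-\lambda(t)\,a(t)\,m(t)\Big]dt=\int_I\int_Y(D-\lambda)\,u\,dy\,dt .$$

The last integrand is positive on $A$ and zero elsewhere. Therefore $A$ is null, that is, $D\le\lambda$ a.e.

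Finally, (3.5) says that $\int_Y(\lambda-D)\psi^*\,dy=0$ for a.e. $t$. The integrand is nonnegative a.e., so $D=\lambda$ a.e. where $\psi^*>0$. This proves (3.4) and the theorem. ∎

The following paragraphs comment on the hypotheses and give one extension.

*The function $D$ always exists.* Consider the finite measure

$$S\mapsto E\Big[b'(Z^*)\int_I\mathbf 1_S(X_t,t)\,dt\Big]$$

on $Y\times I$. It vanishes on null sets because each $X_t$ has a density. Let $D$ be a finite nonnegative Borel density for it. Apply the measure to sets $C\times J$, where $J\subset I$ is Borel and $C$ runs through a countable algebra generating the Borel sets of $Y$. It follows that, outside one null set of times,

$$\int_CD(y,t)\,dy=E\big[b'(Z^*)\mathbf 1_C(X_t)\big]$$

for all $C$ in the algebra, and hence for all Borel $C$. This is (3.1).

*Measurability of the motion.* Stone's statement asks for Borel measurable sample paths. His formula for the differential, like (3.2), interchanges expectation and integration over time, and such interchanges are our only use of joint measurability. If one assumes merely that each path is Borel, both halves of the theorem can fail.

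To see this, let $\Omega$ be the collection of countable subsets of $I=[0,1]$. Call a subset of $\Omega$ *large* if it contains $\{\omega:\omega\supset S\}$ for some countable $S\subset I$. Countable intersections of large sets are large and nonempty. So the large sets and their complements form a $\sigma$-field, on which we may give every large set probability one.

Take $Y=\{0,1\}$, $m=1$, $b(z)=1-e^{-z}$, and $X_t(\omega)=\mathbf 1_\omega(t)$. Each path is Borel and vanishes a.e., so $P_T[\psi]=b\big(\int_0^1\psi(0,t)\,dt\big)$. Yet for each $t$ we have $X_t=1$ almost surely, so $D(0,t)=0<D(1,t)$ for every plan. Searching only cell $0$ is optimal and violates (3.4). Searching only cell $1$ satisfies (3.4) and never detects the target.

*Bounded effort density.* Separately from theorem 1′, Stone remarks that a constraint $\psi\le B$ may be added, where $B$ is a positive constant. The conditions become

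$$D\le\lambda\ \text{ a.e. where }\psi^*<B,\qquad D\ge\lambda\ \text{ a.e. where }\psi^*>0.\tag{3.6}$$

The sufficiency proof for concave $b$ is unchanged. Necessity again follows from one explicit competitor, this time modeled on the pairwise comparisons of Smith (1984). Put

$$k(x,y,t)=w(x)w(y)\,\psi^*(x,t)\,[1-\psi^*(y,t)/B]\,\mathbf 1\{D(y,t)>D(x,t)\},$$

$$\psi(y,t)=\psi^*(y,t)+\int_Yk(x,y,t)\,dx-\int_Yk(y,x,t)\,dx .$$

The two integrals are at most $B-\psi^*(y,t)$ and $\psi^*(y,t)$, respectively, and they have the same finite integral over $y$. Thus $\psi$ is admissible. If $\psi^*$ is optimal, (3.3) gives

$$\int_I\int_Y\int_Y[D(y,t)-D(x,t)]\,k(x,y,t)\,dx\,dy\,dt\le0,$$

so $k=0$ a.e. Hence (3.6) holds with $\lambda(t)=\operatorname{ess\,inf}\{D(x,t):\psi^*(x,t)>0\}$. This function is finite because $m(t)>0$. It is Borel because $\lambda(t)<c$ exactly when $\int_Y\psi^*\mathbf 1\{D<c\}\,dx>0$.

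## 4. The special case of an exponential detection function

Let time be discrete, let $b(z)=1-e^{-z}$, and let the sweep width $W$ be a bounded nonnegative Borel function on $Y$. The accumulated effort is now

$$Z[\psi]=\sum_{s=0}^TW(X_s)\,\psi(X_s,s).$$

For $\psi^*\in\Psi(m)$ define

$$g_t(y)=E_{yt}\Big[\exp\Big(-\sum_{s\ne t}W(X_s)\psi^*(X_s,s)\Big)\Big]\,p_t(y).$$

The next statement is theorem 2 of Stone (1979).

**THEOREM 2.** *In this setting, $\psi^*$ is $T$-optimal within $\Psi(m)$ if and only if there exist $\lambda(0),\ldots,\lambda(T)\ge0$ such that, for each $t$ and a.e. $y$,*

$$g_t(y)\,W(y)\,e^{-W(y)\psi^*(y,t)}\le\lambda(t),\quad\text{with equality if }\psi^*(y,t)>0.\tag{4.1}$$

PROOF. We have $E\,Z[\psi]\le(\sup W)\|\psi\|<\infty$. The computations (3.2) and (3.3) therefore hold with

$$D(y,t)=W(y)\,E_{yt}\big[e^{-Z^*}\big]\,p_t(y),$$

and the proof of theorem 1 applies without change. Given $X_t=y$, the term $s=t$ of $Z^*$ is the constant $W(y)\psi^*(y,t)$. Taking its exponential outside the conditional expectation turns $D$ into the left side of (4.1). ∎

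The normalized function $\tilde g_t=g_t/\int_Yg_t\,dy$ is the density of $X_t$ given that the search fails at all other times. By theorem 2 with $T=0$, condition (4.1) at time $t$ says that $\psi^*(\cdot,t)$ is optimal, among essentially bounded allocations of effort $m(t)$, for a stationary target with density $\tilde g_t$. A plan is therefore optimal exactly when it solves each of these $T+1$ stationary problems. This is the characterization found by S. S. Brown (1980) in discrete space and extended by Stone (1979).

## References

[1] Brown, G. W. and von Neumann, J. (1950). Solutions of Games by Differential Equations. In *Contributions to the Theory of Games I*, Ann. of Math. Studies **24** 73–79.

[2] Brown, S. S. (1980). Optimal Search for a Moving Target in Discrete Time and Space. *Operations Res.* **28** 1275–1289.

[3] Hellman, O. (1972). On the Optimal Search for a Randomly Moving Target. *SIAM J. Appl. Math.* **22** 545–552.

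[4] Hofbauer, J., Oechssler, J. and Riedel, F. (2009). Brown–von Neumann–Nash Dynamics: The Continuous Strategy Case. *Games Econom. Behav.* **65** 406–429.

[5] Luenberger, D. G. (1969). *Optimization by Vector Space Methods*. Wiley, New York.

[6] Nash, J. (1951). Non-Cooperative Games. *Ann. of Math.* **54** 286–295.

[7] Saretsalo, L. (1973). On the Optimal Search for a Target Whose Motion Is a Markov Process. *J. Appl. Probability* **10** 847–856.

[8] Smith, M. J. (1984). The Stability of a Dynamic Model of Traffic Assignment: An Application of a Method of Lyapunov. *Transportation Sci.* **18** 245–252.

[9] Stone, L. D. (1975). *Theory of Optimal Search*. Academic Press, New York.

[10] Stone, L. D. (1977). Search for Targets with Generalized Conditionally Deterministic Motion. *SIAM J. Appl. Math.* **33** 456–468.

[11] Stone, L. D. (1979). Necessary and Sufficient Conditions for Optimal Search Plans for Moving Targets. *Math. Oper. Res.* **4** 431–440.

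[12] Stone, L. D., Royset, J. O. and Washburn, A. R. (2016). *Optimal Search for Moving Targets*. Springer, Cham.

[13] Stromquist, W. R. and Stone, L. D. (1981). Constrained Optimization of Functionals with Search Theory Applications. *Math. Oper. Res.* **6** 518–529.

[14] Whittle, P. (1973). Some General Points in the Theory of Optimal Experimental Design. *J. Roy. Statist. Soc. Ser. B* **35** 123–130.
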